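# How Much Can a Reward Function Repair?

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward function trained on the rollouts of a flawed dynamics model can make that model useful, and the error bound supporting this practice has no term for dynamics error. This paper asks how much a dynamics model class can leave out as a result. We give the reward model unlimited capacity and count the dynamics models, each with $m$ bits of state, that are needed to predict rewards in every deterministic MDP with $n$ states and $A$ actions.

With two actions there is a sharp threshold. One model suffices if it can record the actions that carry enough of the discounted weight. With any constant fraction less memory, $2^{\Theta(n\log n)}$ models are needed, for effective horizons between roughly $\log n$ and $n\log n$. At long horizons we also find the leading constant: the class must have $n^{(A-1)n}/m$ members, up to a factor $2^{O(n)}$. Thus, in the worst case, little can be gained beyond storing the actions or simulating the candidate environments side by side.

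## 1 Introduction

A model-based reinforcement learning (MBRL) agent plans with two learned components, a dynamics model and a reward model. Talvitie (2018) showed that the second can compensate for the first. If the model and the environment are given the same actions, value error is bounded by the difference between the two reward sequences, called the *hallucinated reward error*. The model's states may be entirely wrong, provided some reward function reads the right rewards from them.

This weakens the usual requirement on the dynamics model class. It need not contain an accurate model, only one that a reward function can repair. Talvitie also raises the possibility that the best dynamics for this purpose bear no resemblance to the environment.

This paper measures how much weaker the new requirement is. We allow arbitrary reward functions, unlimited data, and the best joint choice of dynamics and reward. The lower bounds therefore hold for any learning algorithm.

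### 1.1 An Example

Consider a lamp and a panel of $m$ buttons. At each step the agent presses a button or waits. An unknown subset of the buttons toggles the lamp, and the reward is 1 while the lamp is lit. There are $2^m$ such environments, all with different dynamics.

A single dynamics model can be repaired for all of them. It ignores the lamp and records whether each button has been pressed an odd number of times. The reward model then computes the parity of the relevant bits. Here $m$ bits of state serve $2^m$ environments at every horizon, and no dynamics need to be learned.

There are only $2^{O(n\log n)}$ transition tables with $n$ states and a fixed number of actions. The example might therefore suggest that a fixed model with $O(n\log n)$ bits could serve them all, or at least that a small class of models could. We will see that neither is true. Among typical environments with invertible transitions, $m$ bits serve only $O(m)$ at long horizons.

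Section 2 defines the size of the smallest repairable class and gives two simple upper bounds. Section 3 proves lower bounds that match each of them. Section 4 discusses the consequences for MBRL and the relationship to earlier work.

## 2 Background

An *environment* $\mathcal M$ is a deterministic MDP with at most $n$ states, $A$ actions, a start state $s_1$, and rewards $R(s,a)\in[0,1]$. Rollouts have depth $T$ and discount $\gamma\in(0,1]$. The weight of the steps after depth $\tau$ is
$$\Gamma_\tau=\sum_{t=\tau+1}^{T}\gamma^{t-1},$$
and $\Gamma=\Gamma_0$ is the *effective horizon*. Note that $\Gamma_\tau\ge\Gamma-\tau$. Logarithms are base 2, and $\mathrm{Ent}$ denotes Shannon entropy.

A *dynamics model* $\hat P$ generates a state $z_1$ and then samples $z_{t+1}\sim\hat P^t(\cdot\mid z_t,a_t)$. It may be stochastic and may differ across depths. Its states need not be environment states. It is an *$m$-bit model* if at each depth $z_t$ can take at most $2^m$ values. A *reward model* is any collection of real functions $\hat R^t(z,a)$.

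### 2.1 Hallucinated Reward Error

A rollout policy $\rho$ is *blind* if its choices depend only on its earlier actions. Draw one action sequence from $\rho$, run it in both the environment and the model, and let
$$\epsilon_{hrwd}=\sum_{t=1}^T\gamma^{t-1}\,\mathbf E\big|R(s_t,a_t)-\hat R^t(z_t,a_t)\big|.$$
Let $Q_T^\rho$ and $\hat Q^\rho_T$ be the $T$-step values of $\rho$ in the environment and in the model.

**Theorem 1** (Talvitie, 2018, Theorem 5). *In a deterministic environment, every blind policy $\rho$ satisfies $\mathbf E|Q^\rho_T(s_1,a_1)-\hat Q^\rho_T(s_1,a_1)|\le\epsilon_{hrwd}$.*

Unless stated otherwise, all actions are uniformly random. Let $\epsilon^*(\mathcal M,\hat P)$ be the infimum of $\epsilon_{hrwd}$ over all reward models. The constant prediction $1/2$ shows that $\epsilon^*\le\Gamma/2$.

For a tolerance $\epsilon\in(0,1/2)$, let $K(n,m)$ be the size of the smallest class $\mathcal P$ of $m$-bit models such that
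$$\text{every environment }\mathcal M\text{ has some }\hat P\in\mathcal P\text{ with }\epsilon^*(\mathcal M,\hat P)\le\epsilon\Gamma .$$
So $\log K(n,m)$ is the number of bits of dynamics parameters that remain necessary when reward learning is free.

### 2.2 Two Ways to Be Repairable

**Lemma 2.** *Let $m^*$ be the least integer with $\Gamma_{m^*}\le2\epsilon\Gamma$.*

*(a) If $A=2$ and $m\ge m^*$, then $K(n,m)=1$.*

*(b) If $m\ge\lceil\log n\rceil$, then $\log K(n,m)\le\max\{0,(A-1)n\log n-\log m\}+O(n)$.*

*Proof.* For (a), the model records the actions taken so far, and moves to an overflow state once there are $m$ of them. This takes $2^m$ states. Through depth $m$ the record determines the true state, so the reward can be predicted exactly. Predicting $1/2$ afterward gives error at most $\Gamma_m/2\le\epsilon\Gamma$.

For (b), count transition tables on the reachable states up to relabeling. A table with $j$ reachable states has $(j-1)!$ distinct labelings that fix the start state. The count is therefore at most $\sum_{j\le n}j^{Aj}/(j-1)!\le n^{(A-1)n}2^{O(n)}$. One $m$-bit model can run $\lfloor m/\lceil\log n\rceil\rfloor$ tables side by side, and the reward model can read the correct one. Divide the tables into groups of this size. ∎

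When $\gamma=1$ we have $m^*=\lceil(1-2\epsilon)T\rceil$. Neither construction is a satisfying use of reward learning. The first leaves the whole simulation to the reward model, and the second contains the true dynamics.

## 3 Lower Bounds on Repair

Say that $\hat P$ is *$(\tau,\eta)$-repairable* for $\mathcal M$ if
$$\epsilon^*(\mathcal M,\hat P)<(1/2-\eta)\,\Gamma_\tau .$$
When this fails for small $\eta$, the model is essentially no better than one that is perfect for $\tau$ steps and then guesses.

Our hard environments have binary rewards. For random variables $F$ and $Z$, define the *advantage* $\mathrm{adv}(F\mid Z)=\mathbf E\,|\mathbf E[F\mid Z]|$. Conditioning on more variables cannot decrease it.

**Lemma 3.** *Let $R\in\{0,1\}$ and $F=1-2R$. For every real function $r$,*
$$\mathbf E|R-r(Z)|\ge\tfrac12\big(1-\mathrm{adv}(F\mid Z)\big),\qquad \mathrm{Ent}(F\mid Z)\le1-\tfrac12\,\mathrm{adv}(F\mid Z)^2 .$$

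*Proof.* Given $Z$, let $R$ have mean $p$. Any prediction has expected error at least $\min\{p,1-p\}=(1-|1-2p|)/2$. By Pinsker's inequality the entropy is at most $1-(1-2p)^2/2$. Average over $Z$, using Jensen's inequality for the second claim. ∎

Write $F_t=1-2R(s_t,a_t)$. By Lemma 3, a $(\tau,\eta)$-repairable model must satisfy
$$\frac1{\Gamma_\tau}\sum_{t=\tau+1}^T\gamma^{t-1}\,\mathrm{adv}(F_t\mid z_t,a_t)>2\eta. \tag{1}$$

### 3.1 A Threshold in Memory

We first pack about $n\log n$ of the buttons from Section 1.1 into an environment with $n$ states and two actions. For an integer $\ell$, let
$$L=\ell+\lceil\log\ell\rceil,\qquad N=2^L,\qquad d=N\ell .$$
A *table* $\theta\in\mathbb F_2^d$ assigns an entry $\theta(u)\in\mathbb F_2^\ell$ to each address $u\in\{0,1\}^L$.

The environment $\mathcal M_\theta$ reads its actions in blocks of length $L$. It holds an entry, a parity bit, and a lamp, all initially zero. During the first $\ell$ steps of a block, it adds the inner product of those actions with the entry to the parity bit. At the end of the block, it copies the parity bit to the lamp and loads the entry addressed by the block just read. The reward is the value of the lamp.

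After $j<\ell$ steps of a block, the state holds $j$ actions and the $\ell-j$ unused bits of the entry. These positions account for $\ell2^\ell\le N$ possibilities. For $\ell\le j<L$ it holds only the $j$ actions, which gives fewer than $N$ more. With the parity bit and the lamp, there are at most $8N$ states.

For a sequence of blocks $x=(w_0,\dots,w_q)$, let $v_i$ be the first $\ell$ bits of $w_i$. Let $e_u\otimes v$ be the table with $v$ at address $u$ and zero elsewhere, and define
$$\phi(x)=\sum_{i=1}^q e_{w_{i-1}}\otimes v_i,\qquad \chi_\theta(x)=(-1)^{\langle\theta,\phi(x)\rangle}.$$
Blocks $w_1,\dots,w_q$ change the lamp by $\langle\theta,\phi(x)\rangle$.

A model chosen from a small class can be adapted to $\theta$ only along a few directions. The next lemma shows that $\phi(x)$ nearly determines $x$ even after any small set of directions is discarded.

**Lemma 4.** *Let $\alpha\in(0,1)$, let $\ell$ be sufficiently large in terms of $\alpha$, and let $1/\alpha\le q\le\alpha N$. Let $X$ consist of $q+1$ uniform blocks. For every subspace $W\subseteq\mathbb F_2^d$ of dimension at most $\alpha d$,*
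$$\mathrm{Ent}(X\mid\phi(X)+W)\le7\alpha qL .$$

*Proof.* Number the addresses $1,\dots,N$. Let $U_u$ be the span of $W$ and all tables supported on addresses below $u$, so that $W=U_1\subseteq\dots\subseteq U_{N+1}=\mathbb F_2^d$. Let $J_u=\{v:e_u\otimes v\in U_u\}$ and $k_u=\dim J_u$. Since $\dim U_{u+1}-\dim U_u=\ell-k_u$, we have $\sum_uk_u=\dim W$. The average of $k_u$ is thus at most $\alpha\ell$.

Call an index $i\in\{1,\dots,q\}$ *exceptional* if $w_{i-1}$ repeats an earlier block or $v_i\in J_{w_{i-1}}$. The other indices are *ordinary*, and their addresses $w_{i-1}$ are distinct. By convexity $2^{k-\ell}\le2^{-\ell}+k/\ell$ for $0\le k\le\ell$. Each index is therefore exceptional with probability at most $2\alpha+2^{-\ell}$.

We describe $X$ to a decoder that knows the coset $\phi(X)+W$. The description lists:

- the block $w_0$;
- for each $i\ge1$, the last $L-\ell$ bits of $w_i$ and whether $i$ is exceptional;
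- for each exceptional $i$, the pair $(w_{i-1},w_i)$;
- for each ordinary $i$, in decreasing order of $u=w_{i-1}$, the $k_u$ bits that locate $v_i$ within its coset of $J_u$.

The decoder first subtracts the exceptional terms from $\phi(X)+W$. If ordinary terms remain, let $e_u\otimes v$ be the one with the largest address. The remainder lies in $U_{u+1}$ but not in $U_u$, because $v\notin J_u$. It therefore determines both $u$ and $v+J_u$. The decoder reads $k_u$ bits to obtain $v$, subtracts the term, and repeats. No terms remain exactly when the remainder lies in $W$.

The decoder now knows which $v$ follows each ordinary address, so it can rebuild $w_1,\dots,w_q$ in order from $w_0$. Given the coset, the description is prefix-free. Its expected length bounds the conditional entropy and is at most
$$L+q\big[(L-\ell)+1+2L(2\alpha+2^{-\ell})+\alpha\ell\big]\le L+6\alpha qL\le7\alpha qL .\qquad∎$$

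We also need the collision argument behind the leftover hash lemma (Impagliazzo et al., 1989).

**Lemma 5.** *Let $X$ be uniform on $\{0,1\}^b$ and let $Z$ take at most $2^k$ values. Given $Z$, let $X'$ be an independent copy of $X$. Then $\mathrm{adv}(f(X)\mid Z)^2\le\mathbf E[f(X)f(X')]$ for every real function $f$. If each set $B(x)$ has at most $2^j$ elements, then $\Pr[X'\in B(X)]\le2^{j+k-b}$.*

*Proof.* The first claim is Jensen's inequality, as $\mathbf E[f(X)f(X')]=\mathbf E\big[\mathbf E[f(X)\mid Z]^2\big]$. For the second, $\Pr[X'=x'\mid Z=z]\le2^{-b}/\Pr[Z=z]$, so each value of $z$ contributes at most $2^{j-b}$. ∎

Now take the largest $\ell$ with $8N\le n$. Incrementing $\ell$ multiplies $N$ by at most 4, so $N>n/32$ and $d=\Theta(n\log n)$.

**Theorem 6.** *For $\delta,\eta\in(0,1/2)$ there are $c,C>0$ such that the following holds. Let $n\ge C$, $C\log n\le m\le cn\log n$, and $\tau=\lceil(1+\delta)m\rceil$. For every $m$-bit model $\hat P$, all but a $2^{-cn\log n}$ fraction of tables $\theta$ have both of these properties:*

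*(a) $\hat P$ is not $(\tau,\eta)$-repairable for $\mathcal M_\theta$.*

*(b) For every reward model with values in $[0,1]$, some fixed action sequence has value error at least $(1/2-\eta)\Gamma-\tau$.*

*Proof.* Assume $\tau<T$, since otherwise both claims are trivial. Set $\alpha=\delta\eta^2/56$. Let $b=(q+1)L$ be the largest multiple of $L$ not exceeding $\tau-L$. For suitable $c$ and $C$, both $\ell$ and $m$ are as large as we need, and
$$L\le\delta m/10,\qquad 1/\alpha\le q\le\alpha N. \tag{2}$$

Let $X=(w_0,\dots,w_q)$ be the blocks that follow the one containing $a_1$. They end by step $\tau$. Let $Y$ be all the other actions, and let $Z_t=(z_t,a_t,w_0,w_q)$. Write $\mathrm{adv}_Y$ for the advantage with $Y$ held fixed. For fixed $Y$, the law of $(X,Z_t)$ does not depend on $\theta$. Since $b\ge(1+\delta)m-2L$, the number of values of $Z_t$ is at most
$$2^{m+3L}\le2^{b-\delta m/2}. \tag{3}$$
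For $t>\tau$, the sign $F_t$ is $\chi_\theta(X)$ times a sign determined by $\theta$, $Y$, $w_0$ and $w_q$. Hence
$$\mathrm{adv}(F_t\mid z_t,a_t)\le\mathbf E_Y\,\mathrm{adv}_Y(\chi_\theta(X)\mid Z_t). \tag{4}$$

For a subspace $W$ of dimension at most $\alpha d$, let $B_W(x)=\{x':\phi(x)+\phi(x')\in W\}$. Call $x$ *good for $W$* if $|B_W(x)|\le2^{\delta m/4}$. Lemma 4 gives $\mathbf E\log|B_W(X)|\le7\alpha qL\le14\alpha m$. By Markov's inequality,
$$\Pr[X\text{ is not good for }W]\le56\alpha/\delta=\eta^2. \tag{5}$$

Let $S$ be any set containing at least a $2^{-\Delta}$ fraction of the tables, where $\Delta=\alpha\eta^4d/2$, and draw $\theta$ uniformly from $S$. Let $W$ be the span of all $y$ with $|\mathbf E_\theta(-1)^{\langle\theta,y\rangle}|\ge\eta^2$. We bound its dimension by Chang's (2002) lemma, using the entropy proof of Impagliazzo et al. (2014).

Choose a basis $y_1,\dots,y_r$ of $W$ from among these vectors. The tuple $(\langle\theta,y_i\rangle)_{i\le r}$ takes each value with probability at most $2^{\Delta-r}$, so its entropy is at least $r-\Delta$. By Lemma 3 and subadditivity, its entropy is at most $r(1-\eta^4/2)$. Thus $r\le\alpha d$.

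Apply Lemma 5 with $B(x)=B_W(x)$ for good $x$ and $B(x)=\emptyset$ otherwise. By (3) and (5), for every $Y$ and every $t$,
$$\begin{aligned}\mathbf E_\theta\,\mathrm{adv}_Y(\chi_\theta(X)\mid Z_t)^2&\le\mathbf E_{X,X'}\mathbf E_\theta(-1)^{\langle\theta,\phi(X)+\phi(X')\rangle}\\&\le\eta^2+\Pr[X'\in B_W(X)]\\&\le2\eta^2+2^{-\delta m/4}\le3\eta^2.\end{aligned}\tag{6}$$
By (4) and (6), the left side of (1) has average at most $\sqrt3\,\eta<2\eta$ over $S$. The set of tables that violate (a) therefore has density below $2^{-\Delta}$.

For (b), fix $Y=0$. Let $Q(X)$ and $\hat Q(X)$ be the true and predicted values of the resulting action sequence. Blocks of zeros leave the lamp unchanged, so it has one value $\lambda$ at all depths after $\tau$. With $\psi=2\lambda-1$, we always have $\psi\,(Q-\Gamma/2)\ge\Gamma_\tau-\Gamma/2$. On the other hand, $|\hat R^t-1/2|\le1/2$ gives
$$\mathbf E[\psi\,(\hat Q-\Gamma/2)]\le\frac12\sum_{t=1}^T\gamma^{t-1}\mathrm{adv}_Y(\chi_\theta(X)\mid Z_t).$$
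The right side does not involve $\hat R$, and by (6) its average over $S$ is below $\eta\Gamma$. So for some $\theta\in S$, every such reward model has
$$\mathbf E|Q-\hat Q|\ge\mathbf E[\psi\,(Q-\hat Q)]\ge\Gamma_\tau-\Gamma/2-\eta\Gamma\ge(1/2-\eta)\Gamma-\tau .$$
The tables that violate (b) therefore also have density below $2^{-\Delta}$. Since $\Delta=\Omega(n\log n)$, the result follows. ∎

The proof of (a) holds $a_1$ fixed and works from any start state. Suppose the model has $m$ bits from each start state. A union bound over the at most $2n$ state-action pairs then gives (a) for all start distributions at once, with a smaller $c$.

Some upper limit on $m$ is unavoidable for this family, because a model with $d+O(L)$ bits can store $\phi$ itself. Larger memories can be handled with large sparse tables. Appendix A gives the modification.

**Theorem 7.** *For $\delta,\eta\in(0,1/2)$ there are $c,C>0$ such that the following holds. Let $C\le n\le m\le2^{c\sqrt n}$ and $\tau=\lceil(1+\delta)m\rceil$. There is a distribution over two-action environments with at most $n$ states under which every $m$-bit model is $(\tau,\eta)$-repairable with probability at most $2^{-cn/\log^2m}$.*

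Together these results show that the memory in Lemma 2(a) is asymptotically optimal, and that the required class is enormous just below it.

**Theorem 8.** *Let $A=2$, $\epsilon\in(0,1/2)$, and $\delta\in(0,1)$. There are $c,C>0$ such that, for $n\ge C$ and $\lceil\log n\rceil\le m\le(1-\delta)m^*$,*
$$\begin{aligned}\log K(n,m)&=\Theta(n\log n)&&\text{if }C\log n\le\Gamma\le cn\log n,\\ \log K(n,m)&\ge cn/\log^2\Gamma&&\text{if }C\log n\le\Gamma\le2^{c\sqrt n}.\end{aligned}$$
*In contrast, $K(n,m^*)=1$.*

*Proof.* The upper bounds are Lemma 2. Since $K$ is nonincreasing in $m$, we may take $m=\lfloor(1-\delta)m^*\rfloor$ for the lower bounds.

From $2\epsilon\Gamma<\Gamma_{m^*-1}\le\gamma^{m^*-1}\Gamma$, each of the first $m^*$ steps has weight above $2\epsilon$. Combining this with $\Gamma-m^*\le\Gamma_{m^*}\le2\epsilon\Gamma$ gives
$$(1-2\epsilon)\Gamma\le m^*\le\Gamma/(2\epsilon).$$
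In particular $m=\Theta(\Gamma)$. Let $\tau=\lceil(1+\delta/2)m\rceil\le(1-\delta/2)m^*+1$. For large $\Gamma$,
$$\Gamma_\tau>2\epsilon\Gamma+2\epsilon(\delta m^*/2-2)\ge2\epsilon\Gamma(1+\kappa),\qquad\text{where }\kappa=\delta(1-2\epsilon)/4 .$$
Choose $\eta$ so that $(1-2\eta)(1+\kappa)=1$. Any model with $\epsilon^*\le\epsilon\Gamma$ is then $(\tau,\eta)$-repairable.

Apply Theorem 6 with $\delta/2$ when $m$ is in its range, and Theorem 7 otherwise. If each model is repairable with probability at most $p$, then a class covering every environment has at least $1/p$ members. ∎

### 3.2 The Exchange Rate at Long Horizons

We next show that Lemma 2(b) is also tight. The hard environments need no special design.

Fix $A\ge2$ and let $n$ be even. For a tuple $g=(g_1,\dots,g_A)$ of permutations of $\{1,\dots,n\}$, let $\mathcal M_g$ start in state 1 and apply $g_a$ under action $a$. The reward is 1 in the first $n/2$ states and 0 in the rest. Two tuples are *conjugate* if they differ only by a relabeling of the states.

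Call $g$ *typical* if every even permutation is a product of at most $n^3$ of the $g_a^{\pm1}$. Helfgott et al. (2015, Theorem 1.1 and its proof) show that, for two uniformly random permutations, $O(n^2(\log n)^{O(1)})$ factors suffice with probability $1-o(1)$. So almost all tuples are typical.

**Lemma 9.** *Let $n$ be even and sufficiently large in terms of $A$. Run the same $t$ uniformly random actions in any $k\ge1$ typical, pairwise nonconjugate environments. If $F^1,\dots,F^k$ are the reward signs of the states reached, then*
$$\big|\mathbf E[F^1\cdots F^k]\big|\le2\,n^{k/2}\exp(-t/n^{64}).$$

The proof is in Appendix B. The essential feature is that the rate of decay does not depend on $k$.

**Theorem 10.** *Let $n$ be as in Lemma 9, $\eta\in(0,1/2)$, $m\ge1$, and $\tau\ge n^{65}m/\eta^2$. Any collection of typical, pairwise nonconjugate environments for which one $m$-bit model is $(\tau,\eta)$-repairable has fewer than $m/\eta^2$ members.*

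*Proof.* Suppose there are $k=\lceil m/\eta^2\rceil$ such environments, and let $F_t^1,\dots,F_t^k$ be their reward signs at a depth $t>\tau$. Since $t-1\ge n^{65}k/2$, Lemma 9 shows that every nonempty product of these signs has mean at most $2^{-k}$ in absolute value.

By Fourier inversion, each sign pattern has probability at most $2^{1-k}$. The joint entropy of the signs is therefore at least $k-1$, and at least $k-1-m$ given $z_t$. Subadditivity and Lemma 3 give
$$\sum_{j=1}^k\mathrm{adv}(F^j_t\mid z_t)^2\le2(m+1).$$
The action $a_t$ is independent of the signs and $z_t$, so conditioning on it changes nothing. Average over $t>\tau$ with weights $\gamma^{t-1}/\Gamma_\tau$. By (1) and Jensen's inequality, each environment contributes more than $4\eta^2$. Thus $k<(m+1)/(2\eta^2)\le m/\eta^2$, a contradiction. ∎

**Theorem 11.** *Fix $A\ge2$ and $\epsilon\in(0,1/2)$. There is a $C$ such that, for $n\ge C$, $m\ge\lceil\log n\rceil$, and $\Gamma\ge Cn^{65}m$,*
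$$\log K(n,m)=\max\{0,\,(A-1)\,n\log n-\log m\}\pm O(n).$$

*Proof.* The upper bound is Lemma 2(b). For the lower bound we may assume $n$ is even, since replacing $n$ by $n-1$ changes the formula by $O(\log n)$.

Let $\eta=(1/2-\epsilon)/2$ and $\tau=\lceil n^{65}m/\eta^2\rceil$. For large $C$ we have $\epsilon\Gamma<(1/2-\eta)(\Gamma-\tau)$, so a model with $\epsilon^*\le\epsilon\Gamma$ is $(\tau,\eta)$-repairable. At least half of the $(n!)^A$ tuples are typical, and each is conjugate to at most $n!$ tuples. Theorem 10 gives $K(n,m)\ge\eta^2(n!)^{A-1}/(2m)$. Stirling's formula and $K\ge1$ complete the proof. ∎

Running environments side by side serves about $m/\log n$ of them exactly. Theorem 10 says that stochastic dynamics, arbitrary rewards, and a constant tolerance for error together improve this by at most a factor $O(\log n)$.

## 4 Implications for MBRL

Several lines of work use rewards to offset faults in the dynamics. Sorg et al. (2010) tune rewards to a limited planner, and Eysenbach et al. (2021) modify rewards to transfer from an inaccurate simulator. Value prediction networks (Oh et al., 2017) and value-equivalent models (Grimm et al., 2020) drop state prediction from the objective. Such methods can ignore details that never affect reward. Theorems 8 and 11 limit any further general saving for a model that must predict the rewards of action sequences: in the stated ranges, a model of moderate memory still needs on the order of $n\log n$ bits of dynamics parameters.

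The case $K=1$ resembles reservoir computing, where only a readout is trained. Universality results there typically assume that the target forgets its past (e.g. Grigoryeva & Ortega, 2018), so that a record of recent inputs is enough. Our environments do not forget. In a different direction, Harwood et al. (2026) show that an optimal policy carries $n\log A$ bits about its environment. Theorem 11 concerns the larger amount that must reside in the dynamics, even when the reward model knows the environment completely.

The closest technical result we know is due to Giapitzakis et al. (2025). To prove a statistical query lower bound, they construct $n!$ permutation automata that are nearly *pairwise* uncorrelated, using $\Theta(n^3\log n)$ letters and words of length $O(n^2\log n)$. Pairwise decorrelation cannot yield Theorem 10. The environments of Section 1.1 have that property at large depth, yet $m$ bits serve $2^m$ of them. Lemma 9 controls correlations of every order, needs only two letters, and applies to almost all tuples, at the cost of a much larger polynomial in the word length.

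Theorems 6 and 7 can be read as randomness extraction results. They draw on inner-product extractors (Chor & Goldreich, 1988) and locally computable extractors (Vadhan, 2004). The additional constraint here is that the extractor must be computed by an $n$-state environment.

### 4.1 Consequences for Hallucinated DAgger-MC

The guarantee for Hallucinated DAgger-MC with reward learning (Talvitie, 2017; 2018) is stated in terms of the hallucinated reward error of the models it learns. Suppose its class of complete unrolled models has $m$-bit states and fewer than $2^{cn\log n}$ members, with $m$ as in Theorem 6. By the remark after that theorem, there is an environment in which every member has error at least $(1/2-\eta)\Gamma_\tau$, for every reward model and every exploration distribution. Training the dynamics and the reward jointly would not help.

Nor is the difficulty just slack in Theorem 1. When $m\ll\Gamma$, part (b) of Theorem 6 shows that the value error itself is nearly $\Gamma/2$ for some blind policy, whichever bounded reward model is used.

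These results have limitations. They concern predicted rewards and values, and they do not exclude a reward function that simply encodes a good policy, in the spirit of Sorg et al. (2010). They are also compatible with large gains in structured domains such as Talvitie's Shooter. Finally, the second bound of Theorem 8 falls short of $n\log n$ by a factor of order $\log n\log^2\Gamma$, and the exponent 65 has not been optimized.

## 5 Conclusion

This paper has measured how far reward learning can relax the demands on a dynamics model class. With two actions and moderate horizons, the required class grows from one model to $2^{\Theta(n\log n)}$ once the memory falls a constant fraction short of the relevant action history. At long horizons, an $m$-bit model can be repaired for only $O(m)$ typical invertible environments, up to relabeling. Large savings from reward learning must therefore come from structure in the particular environments of interest.

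## A Sparse Tables

*Proof of Theorem 7.* Keep $\alpha=\delta\eta^2/56$, but now take the least $\ell$ with $\alpha NL\ge2m$. Then $d\le NL\le16m/\alpha$, and $L\le2\log m$ for large $m$. Define $b$, $q$, $X$, $Y$ and $Z_t$ as in the proof of Theorem 6. Condition (2) holds, and hence so do (3), (4) and (5).

Let $r$ be the largest power of two with $16rL^2\le n$. For small $c$ it exists and satisfies $n/(128\log^2m)\le r\le N$. Divide the addresses into $r$ equal groups. Independently in each group, leave all the bits of $\theta$ at zero with probability $1/2$, and otherwise set one uniformly chosen bit to 1.

The rewards of $\mathcal M_\theta$ can then be produced with at most $n$ states. The current partial block needs to be remembered only if it is a prefix of an address with a nonzero entry. Otherwise its length is enough. This gives at most $(r+1)L$ possibilities. The loaded entry is zero or a unit vector, so the total is at most $4(r+1)L(\ell+1)\le16rL^2\le n$.

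Let $y\in\mathbb F_2^d$ have Hamming weight $|y|$, of which $|y|_j$ falls in group $j$. Then
$$0\le\mathbf E_\theta(-1)^{\langle\theta,y\rangle}=\prod_{j=1}^r\big(1-r|y|_j/d\big)\le e^{-r|y|/d}.$$
Since $d\le16m/\alpha$, there is a $\beta>0$, depending only on $\delta$ and $\eta$, such that a Hamming ball of radius $\beta d$ has at most $2^{\delta m/8}$ points.

Let $G$ be the set of strings that are good for $W=\{0\}$. For each $x$, at most $2^{3\delta m/8}$ strings $x'\in G$ satisfy $|\phi(x)+\phi(x')|\le\beta d$. Lemma 5 and (3) give, for all $Y$ and $t$,
$$\mathbf E_\theta\,\mathrm{adv}_Y\big(\chi_\theta(X)\mathbf 1_G(X)\mid Z_t\big)^2\le e^{-\beta r}+2^{-\delta m/8}.$$

By (5), inserting $\mathbf 1_G$ changes the advantage by at most $\eta^2$. If the model is repairable for $\theta$, then (1) and (4) show that this restricted advantage has average above $2\eta-\eta^2\ge\eta$, taken over $Y$ and the weighted depths $t>\tau$. By Jensen's and Markov's inequalities, this happens with probability at most $(e^{-\beta r}+2^{-\delta m/8})/\eta^2$. Since $m\ge n$ and $n/\log^2m\ge c^{-2}$, this is at most $2^{-cn/\log^2m}$ for small enough $c$. ∎

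## B Joint Mixing of Typical Environments

A *word* is an element of the free group on the $A$ actions, and $w(g)$ is its value at the tuple $g$. Inverse letters appear only in the analysis. A word is *balanced* if its exponents sum to zero. Throughout, $n$ is even and large, and implied constants may depend on $A$.

We use the standard facts that $\mathrm{Alt}(n)$ is simple, that its centralizer in $\mathrm{Sym}(n)$ is trivial, and that every automorphism of either group is conjugation by a permutation.

**Lemma 12.** *If $p\in\mathrm{Sym}(n)$ is not the identity, then every even permutation is a product of $O(n)$ conjugates of $p^{\pm1}$ by even permutations.*

*Proof.* Some 3-cycle $\sigma$ does not commute with $p$. The commutator $p\sigma p^{-1}\sigma^{-1}$ is a product of two such conjugates. It is even and nontrivial, and it moves at most six points. Since $\mathrm{Alt}(6)$ is simple, a bounded product of its conjugates is a 3-cycle. All 3-cycles are conjugate in $\mathrm{Alt}(n)$, and every even permutation is a product of at most $n$ of them. ∎

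The next lemma gives short words that act in one typical environment and in no other. It is a quantitative form of Hall's (1936) theorem on generating direct powers. The use of random walks, powers, and commutators follows the construction of group laws by Kozma & Thom (2016). Commutator trees also appear in Barrington (1989).

**Lemma 13.** *For every typical $g$ and every $h\in\mathrm{Alt}(n)$, there is a balanced word $w_h$ of length at most $n^{21}$ such that $w_h(g)=h$, and $w_h(g')=1$ for every typical $g'$ not conjugate to $g$.*

*Proof.* We begin with a single $g'$. For each element $p$ of the group generated by $g'$, choose a word $u_p$ of length at most $n^3+1$ with $u_p(g')=p$. The words $u_pu_{p'}u_{pp'}^{-1}$ and $a\,u_{g'_a}^{-1}$ are all trivial at $g'$.

Suppose they were all trivial at $g$ too. Then $p\mapsto u_p(g)$ would be a homomorphism sending each $g'_a$ to $g_a$. Its domain is $\mathrm{Alt}(n)$ or $\mathrm{Sym}(n)$ and its image contains $\mathrm{Alt}(n)$, so its kernel would be trivial. It would therefore be an automorphism, making $g$ and $g'$ conjugate. So some word of length $O(n^3)$ is trivial at $g'$ but not at $g$.

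By Lemma 12, every pair $(p,1)$ with $p$ even is then the value at $(g,g')$ of a word of length $O(n^4)$. By symmetry the same holds for $(1,p)$. The group $G$ generated by the pairs $(g_a,g'_a)$ therefore contains $\mathrm{Alt}(n)^2$ with index at most 4, and it has diameter $O(n^4)$.

We now treat all $g'$ at once. On a group of diameter $D$ with $A$ generators, the lazy symmetric random walk has spectral gap $\Omega(1/(AD^2))$ (Diaconis & Saloff-Coste, 1993, Section 3, Corollary 1). Let $u$ be the word produced by $n^{10}$ steps of this walk. Then $(u(g),u(g'))$ takes each value in $G$ with probability at least
$$1/|G|-e^{-\Omega(n^2)}\ge\frac{1}{2(n!)^2}.$$

There are $n!/(n-1)$ cycles of length $n-1$ and $n!/(6(n-3))$ cycles of length $n-3$, and all of them are even. With probability at least $1/(12n^2)$, the permutation $u(g')$ is of the first kind and $u(g)$ is of the second. In that case $u^{n-1}$ is trivial at $g'$ but not at $g$.

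The law of $u$ does not depend on $g'$. Draw $n^4$ independent copies. The probability that some $g'$ has no successful copy is at most $(n!)^Ae^{-n^2/12}<1$. Hence there is a list of at most $n^4$ words of length at most $n^{11}$, all nontrivial at $g$, such that each $g'$ makes at least one of them trivial.

Repeat entries until the length of the list is the smallest possible power of two that is at least 2. Pair up the words, and replace each pair $w,w'$ by the commutator $[w,vw'v^{-1}]$. Here $v$ is a word of length at most $n^3$, chosen so that the result is nontrivial at $g$. Such a $v$ exists because, by Lemma 12, the conjugates of $w'(g)$ by even permutations generate a group containing $\mathrm{Alt}(n)$, so they cannot all commute with $w(g)$. The commutator is trivial wherever $w$ or $w'$ is trivial.

Each round halves the list and turns a length bound $\lambda$ into $4\lambda+4n^3$. After at most $\lceil4\log n\rceil$ rounds, one balanced word of length $O(n^{19})$ remains. It is nontrivial at $g$ and trivial at every $g'$. A last application of Lemma 12 gives $w_h$, which is balanced and has length $O(n^{20})$. ∎

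*Proof of Lemma 9.* Let the tuples be $g^1,\dots,g^k$, and let $V\subset\mathbb R^n$ be the space of vectors whose coordinates sum to zero. A word acts orthogonally on $V^{\otimes k}$ by $\pi(w)=w(g^1)\otimes\dots\otimes w(g^k)$. Let $M=\frac1A\sum_a\pi(a)$ and $\Lambda=n^{21}$.

Take the words $w_h$ of Lemma 13 for $g^1$. Each $\pi(w_h)$ acts as $h$ on the first factor and as the identity on the others. The average of $\pi(w_h)$ over $h\in\mathrm{Alt}(n)$ is therefore zero.

Let $v_0\in V^{\otimes k}$ be a unit vector, and set $v_i=M^iv_0$ and $\Delta=1-\|v_{2\Lambda}\|^2$. For $i<2\Lambda$,
$$\frac1A\sum_a\|\pi(a)v_i-v_{i+1}\|^2=\|v_i\|^2-\|v_{i+1}\|^2\le\Delta .$$
So each letter takes $v_i$ to within $\sqrt{A\Delta}$ of $v_{i+1}$. By orthogonality, each inverse letter takes $v_{i+1}$ equally close to $v_i$.

Apply the letters of $w_h$ to $v_\Lambda$ one at a time. The index stays in $[0,2\Lambda]$, and it ends at $\Lambda$ because $w_h$ is balanced. Thus $\|\pi(w_h)v_\Lambda-v_\Lambda\|\le\Lambda\sqrt{A\Delta}$. Averaging over $h$ gives
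$$1-\Delta\le\|v_\Lambda\|^2\le A\Lambda^2\Delta .$$
It follows that $\|M^{2\Lambda}\|^2\le1-1/(A\Lambda^2+1)$, and therefore
$$\|M^t\|\le\exp\Big(-\frac{\lfloor t/(2\Lambda)\rfloor}{2A\Lambda^2+2}\Big)\le2\exp(-t/n^{64}).$$

Finally, let $f\in\{\pm1\}^n$ list the reward signs of the states, so that $f\in V$ and $\|f\|=\sqrt n$. Let $e$ be the projection onto $V$ of the indicator vector of state 1, so that $\|e\|\le1$. Then
$$\big|\mathbf E[F^1\cdots F^k]\big|=\big|\langle f^{\otimes k},M^te^{\otimes k}\rangle\big|\le n^{k/2}\|M^t\|,$$
which completes the proof. ∎
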